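# Gaps in the convergence rate, and undecidable termination, for an iterative method on polyhedral equilibrium and hierarchical fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bnouhachem, Al-Homidan and Ansari proved strong convergence, without a rate, of an iterative method for equilibrium and hierarchical fixed point problems. We study its possible rates in finite dimensions for polyhedral constraints, piecewise affine mappings and quadratic bifunctions. With the control sequences of their numerical tests, we prove the following. The finite orders of convergence that occur are exactly the numbers in $(0,2]\cup\{3\}$, and an error of size $o(n^{-3})$ forces linear convergence. For rational data, a linearly convergent run either terminates or has error at least $e^{-Kn\log n}$ for some $K$ and all large $n$. One affine problem with rational data realizes a continuum of rates from $e^{-\Theta(n)}$ to $e^{-\Theta(n\log n)}$. For the same problem, no algorithm can separate the rational starting points that give finite termination from those that give sublinear convergence.

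**MSC:** 47H09; 47J25; 49J40; 65K15; 03D35

**Keywords:** equilibrium problems; hierarchical fixed point problems; lower bounds; finite termination; undecidability

## 1 Introduction

Consider a nonempty closed convex set $C$ in a real Hilbert space $H$, with metric projection $P_C$. For a bifunction $F_1:C\times C\to\mathbb R$, the equilibrium problem asks for $x\in C$ with

$$F_1(x,y)\ge0,\quad\forall y\in C.\tag{1.1}$$

We write $EP(F_1)$ for the set of such points. For nonexpansive $S,T:C\to C$, the hierarchical fixed point problem asks for $x\in\operatorname{Fix}(T)$ with

$$\langle x-Sx,y-x\rangle\ge0,\quad\forall y\in\operatorname{Fix}(T).\tag{1.2}$$

In 2014, extending schemes of Yao *et al.* [1] and Ceng *et al.* [2], Bnouhachem, Al-Homidan and Ansari [3] introduced the method

$$\begin{cases}y_n=\beta_nSx_n+(1-\beta_n)T_{r_n}x_n,\\ x_{n+1}=P_C\big[\alpha_n\rho Ux_n+\gamma_nx_n+((1-\gamma_n)I-\alpha_n\mu F)Ty_n\big].\end{cases}\tag{1.3}$$

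Here $T_r$ is the resolvent of $F_1$, $U$ is Lipschitzian, and $F$ is Lipschitzian and strongly monotone. They proved that $x_n$ converges to the unique $z\in\operatorname{Fix}(T)\cap EP(F_1)$ satisfying

$$\langle\rho Uz-\mu Fz,x-z\rangle\le0,\quad\forall x\in\operatorname{Fix}(T)\cap EP(F_1).\tag{1.4}$$

Their two numerical tests use affine mappings, quadratic bifunctions and the sequences

$$\alpha_n=\gamma_n=\frac1{2n},\qquad\beta_n=\frac1{n^2},\qquad r_n=\frac n{n+1},\qquad n\ge1.\tag{1.5}$$

In the first test the error decays like $1/n$. In the second, the iterates reach $z$ exactly at $n=8$. We ask which rates lie between these outcomes, and whether the convergence theorem can be improved by a criterion that predicts the outcome.

Upper bounds are known for related methods. Lieder [4] found the sharp residual bound for Halpern's iteration. Barros *et al.* [5] bounded the norm error of Halpern-type methods under error bounds, and Dvurechensky *et al.* [6] treated hierarchical variational inequalities. Such bounds do not say which rates individual runs can have. Results of that kind exist for linear mappings and their perturbations, notably the saturation theorem of Butzer and Westphal [7] and the Perron-type theorem of Pituk [8]. They do not apply to (1.3), whose limiting mapping need not be differentiable at $z$, even for affine data.

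Finite termination of methods for variational inequalities is known under weak sharpness [9, 10]. In the negative direction, Neumann [11] studied the noncomputability of fixed points and convergence rates for general computable nonexpansive mappings. In our undecidable example the data are affine and rational, and the limit is known in advance.

In this paper we work with the finite-dimensional polyhedral problems of Assumption 2.1. For the sequences (1.5) we prove three results.

- The finite orders of convergence that occur form exactly the set $(0,2]\cup\{3\}$, and an error $o(n^{-3})$ implies linear convergence (Theorems 3.1 and 3.2, Example 4.1).
- For rational data, a linearly convergent run that does not terminate has error at least $e^{-Kn\log n}$ for large $n$ (Theorem 3.3).
- One affine problem attains both ends of the remaining range and a continuum of rates between them. For this problem, termination is undecidable and the termination time has no computable bound (Theorem 4.1).

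The dichotomy behind the first result, Theorem 3.1, holds for all control sequences allowed in [3].

The main tool is Lemma 3.1, which supplies a nonlinear substitute for the spectral subspace used in linear theory. It builds on the classical fact that nonexpansive dynamics are isometric on limit sets [12]. We also use iterated directional derivatives, as in Nesterov [13]. Simulating machines by piecewise affine mappings is a known technique [14–16], and our Cantor-set coding follows [15]. What we add is an exact simulation by the time-dependent, convergent method (1.3).

## 2 Preliminaries

We write $a_n\asymp b_n$ if $a_n/b_n$ lies between two positive constants for all large $n$.

**Definition 2.1** Let $x_n\to z$. The *order* of the sequence is

$$p=\sup\{q\ge0:\|x_n-z\|=O(n^{-q})\}\in[0,\infty].$$

The sequence *converges linearly* if $\|x_n-z\|=O(\theta^n)$ for some $\theta\in(0,1)$. It *terminates* if $x_n=z$ for all large $n$.

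**Definition 2.2** A mapping is *piecewise affine* if it is continuous and agrees at each point with one of finitely many affine mappings, called its pieces. We denote directional derivatives by

$$f_v(h)=\lim_{t\downarrow0}\frac{f(v+th)-f(v)}t.$$

Sums and compositions of piecewise affine mappings are piecewise affine. Parts (a) and (b) below are standard [17, Chapter 2], and (c) follows from (b) by scaling.

**Lemma 2.1** *Let $f:\mathbb R^d\to\mathbb R^d$ be piecewise affine and $v\in\mathbb R^d$.*

(a) *The mapping $f_v$ is positively homogeneous and piecewise affine, with pieces among the linear parts of the pieces of $f$. It inherits every Lipschitz constant of $f$.*

(b) *For all small $h$, $f(v+h)=f(v)+f_v(h)$.*

(c) *If $f$ is positively homogeneous, $\lambda_n>0$ and $h_n=o(\lambda_n)$, then $f(\lambda_nv+h_n)=\lambda_nf(v)+f_v(h_n)$ for large $n$.*

**Assumption 2.1**

(A$_1$) $C\subset\mathbb R^d$ is a polyhedron with more than one point, and $S,T,F,U:C\to C$ are piecewise affine.

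(A$_2$) $F_1(x,y)=\langle A_1x+A_2y+e_0,y-x\rangle$, where $A_2$ and $A_1-A_2$ are positive semidefinite, not necessarily symmetric.

(A$_3$) $S$ and $T$ are nonexpansive, and $\operatorname{Fix}(T)\cap EP(F_1)\ne\emptyset$. The mapping $U$ is $\tau$-Lipschitzian, and $F$ is $k$-Lipschitzian and $\eta$-strongly monotone. Moreover,

$$0<\mu<2\eta/k^2,\qquad\rho\ge0,\qquad\rho\tau<\nu:=1-\sqrt{1-\mu(2\eta-\mu k^2)}.$$

Condition (A$_3$) is taken from [3], and both bifunctions tested there have the form (A$_2$). Since $\eta\le k$, we have $1-\nu\ge|1-\mu k|$, and hence

$$\mu k+\rho\tau<2.\tag{2.1}$$

We extend $S,T,F,U$ to $\mathbb R^d$ by composing with $P_C$. We call the data *rational* if $\mu,\rho,A_1,A_2$, the normals of the inequalities defining $C$, and the linear parts of the pieces of $S,T,F,U$ are rational.

The resolvent $T_rx$ is the unique $u\in C$ such that $F_1(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. It is firmly nonexpansive and its fixed point set is $EP(F_1)$; see [3, Lemma 2.2].

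**Lemma 2.2** *Let $A=A_1+A_2$, $z\in EP(F_1)$ and $J_r=(T_r)_z$.*

(a) *The mappings $P_C$ and $T_r$ are piecewise affine. Their linear parts are $P_E$ and $(I+rP_EAP_E)^{-1}P_E$, respectively, where $E$ ranges over the direction spaces of the faces of $C$.*

(b) *For each $\underline r>0$ there is a neighborhood of $0$ on which $T_r(z+w)=z+J_rw$ for all $r\ge\underline r$.*

(c) *Each $J_r$ is firmly nonexpansive, and $\|J_rw-J_{r'}w\|\le|1-r/r'|\,\|w-J_{r'}w\|$.*

*Proof* The expression defining $T_r$ is convex in $y$ and vanishes at $y=u$. Thus, with $N_C$ denoting the normal cone,

$$u=T_rx\iff(x-u)/r\in Au+e_0+N_C(u).\tag{2.2}$$

If $u$ is in the relative interior of a face with direction space $E$, then $P_E(u+rAu+re_0-x)=0$. Solving for $u$ on the affine hull of that face gives (a). The case $F_1=0$ gives the statement for $P_C$.

The graph of $u\mapsto Au+e_0+N_C(u)$ is a finite union of polyhedra. Near $(z,0)$ it therefore coincides with a cone with that vertex. If $u=T_r(z+w)$, then $\|u-z\|\le\|w\|$ and $\|z+w-u\|/r\le\|w\|/\underline r$. For $w$ in a neighborhood of $0$ independent of $r\ge\underline r$, (2.2) now gives $T_r(z+tw)=z+t(u-z)$ for $0\le t\le1$. This proves (b).

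By (2.2), $u=T_{r'}x$ implies $u=T_r\big(\frac r{r'}x+(1-\frac r{r'})u\big)$. Hence $\|T_rx-T_{r'}x\|\le|1-r/r'|\,\|x-T_{r'}x\|$. This inequality and firm nonexpansiveness pass to the derivatives at $z$. $\square$

**Lemma 2.3** (Kohlberg [18]) *If $\Theta:\mathbb R^d\to\mathbb R^d$ is piecewise affine and nonexpansive, there are vectors $x^*,e$ such that $\Theta(x^*+te)=x^*+(t+1)e$ for all $t\ge0$.*

A *two-counter machine* has finitely many states and two nonnegative integer counters. An instruction either increments a counter, or branches according to whether a counter is zero and decrements it if it is not. The next lemma combines Minsky's simulation theorem [19, Chapter 14] with the existence of recursively inseparable recursively enumerable sets [20].

**Lemma 2.4** *There is a two-counter machine, with final states "accept" and "reject", that has the following property when started with counters $(m,0)$. No decidable set contains all accepted $m$ and no rejected $m$.*

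## 3 The iterative method and its possible rates

Assumption 2.1 holds throughout this section. Positive control sequences are *admissible* if $\alpha_n+\gamma_n\le1$, $\beta_n\le1$, $r_n<1$, and

- $\alpha_n\to0$, $\gamma_n\to0$, $\beta_n/\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- $\liminf r_n>0$, and all four sequences have bounded variation.

Apart from finitely many terms, these are the conditions of [3, Theorem 3.1]. By that theorem, every run of (1.3) starting in $C$ converges to the solution $z$ of (1.4).

We call the control sequences *harmonic* if

$$\alpha_n=\frac an,\qquad\beta_n=\frac b{n^2},\qquad\gamma_n=\frac cn,\qquad r_n=\frac n{n+1},$$

where $a,b,c>0$ and the initial index is large enough for admissibility. The choice (1.5) has $a=c=\frac12$ and $b=1$.

We begin with an arbitrary nonexpansive $\Psi:\mathbb R^d\to\mathbb R^d$ with $\Psi0=0$. The rays that lose no length under iteration form the closed cone

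$$M=\{m:\|\Psi^i(tm)\|=t\|m\|\ \text{for all }t\ge0,\ i\ge1\}.$$

Put

$$\varphi(x)=\max\{\langle x,m\rangle:m\in M,\ \|m\|\le1\},\qquad\Delta(x)=\operatorname{dist}(x,M).$$

Both functions are nonnegative, positively homogeneous and $1$-Lipschitzian. Minimizing the distance along each ray of $M$ gives

$$\|x\|^2=\varphi(x)^2+\Delta(x)^2.\tag{3.1}$$

**Lemma 3.1** *With this notation, the following statements hold.*

(a) *If $\Psi'$ is nonexpansive and agrees with $\Psi$ on $M$, then $\varphi(\Psi'x)\ge\varphi(x)$ and $\Delta(\Psi'x)\le\Delta(x)$ for all $x$.*

(b) *If $\|\xi_{n+1}-\Psi\xi_n\|\to0$, then $\sup_n[\Delta(\xi_n)-\delta\varphi(\xi_n)]<\infty$ for every $\delta>0$.*

(c) *If $\Psi$ is positively homogeneous, then $\Delta(\Psi^ix)\to0$ uniformly on the unit ball.*

(d) *If $\Psi x=WJ_r(x^*+x)-x^*$ with $W$ nonexpansive, then $J_{r'}m=m$ for all $m\in M$ and $r'>0$.*

*Proof* (a) Let $m\in M$ and $0\le t\le t'$. Then

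$$t'\|m\|=\|\Psi(t'm)\|\le\|\Psi(tm)\|+\|\Psi(t'm)-\Psi(tm)\|\le t'\|m\|.$$

Equality in the triangle inequality shows that $\Psi(tm)=t\Psi m$ for all $t\ge0$. Consequently $\Psi m\in M$. Expanding $\|\Psi'x-t\Psi m\|^2\le\|x-tm\|^2$ and letting $t\to\infty$, we get

$$\langle\Psi'x,\Psi m\rangle\ge\langle x,m\rangle.$$

This proves the claim for $\varphi$. The claim for $\Delta$ follows from (3.1) and $\|\Psi'x\|\le\|x\|$.

(b) Put $\psi=\Delta-\delta\varphi$. The compact set $\mathcal E=\{e:\|e\|=1,\ \psi(e)\ge0\}$ is disjoint from $M$. For $e\in\mathcal E$, the quantity $t-\|\Psi^i(te)\|$ is nondecreasing in both $t$ and $i$, and is positive when both are large. By compactness there are an integer $L$ and $\kappa\in(0,1]$ such that

$$L-\|\Psi^L(Le)\|\ge\kappa,\quad\forall e\in\mathcal E.$$

Suppose $\psi(x)\ge L$. Then $\|x\|\ge\Delta(x)\ge L$ and $x/\|x\|\in\mathcal E$, so $\|\Psi^Lx\|\le\|x\|-\kappa$. By (a) and (3.1),

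$$\Delta(\Psi^Lx)^2\le\Delta(x)^2-\kappa\|x\|\le(\Delta(x)-\kappa/2)^2.$$

Thus $\psi(\Psi^Lx)\le\psi(x)-\kappa/2$ whenever $\psi(x)\ge L$, while $\psi(\Psi^Lx)\le\psi(x)$ for every $x$. Since $\|\xi_{n+L}-\Psi^L\xi_n\|\to0$, for large $n$ we have

$$\psi(\xi_{n+L})\le\psi(\Psi^L\xi_n)+\kappa/2\le\max\{\psi(\xi_n),L+\kappa/2\}.$$

Hence $\psi(\xi_n)$ is bounded above.

(c) The norms $\|\Psi^ix\|$ converge, so every cluster point $m$ of the orbit satisfies $\|\Psi^im\|=\|m\|$ for all $i$. By homogeneity, $m\in M$. Thus $\Delta(\Psi^ix)$ decreases to $0$, and Dini's theorem gives uniformity.

(d) For $m\in M$ we have $t\|m\|\le\|J_r(x^*+tm)-J_rx^*\|$. Dividing by $t$ and letting $t\to\infty$ gives $\|J_rm\|\ge\|m\|$. Firm nonexpansiveness forces $J_rm=m$, and Lemma 2.2(c) extends this to every $r'$. $\square$

Next we describe the method near $z$. Put

$$w_n=x_n-z,\qquad\varepsilon_n=(\mu k+\rho\tau)\alpha_n+2\gamma_n+2\beta_n,$$

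and introduce the scales

$$\lambda_{0,n}=1,\qquad\lambda_{1,n}=\alpha_n,\qquad\lambda_{2,n}=\beta_n,\qquad\lambda_{3,n}=\alpha_n\beta_n.$$

**Lemma 3.2** *Let the control sequences be admissible. There are piecewise affine nonexpansive mappings $W_1,\dots,W_4$, with $W_4$ positively homogeneous, such that the following hold for large $n$.*

(a) *If $j\in\{1,2,3\}$ and $w_n=o(\lambda_{j-1,n})$, then*

$$\big\|w_{n+1}-\lambda_{j,n}W_jJ_{r_n}(w_n/\lambda_{j,n})\big\|\le\varepsilon_n\|w_n\|+O\big(\lambda_{j,n}(\varepsilon_n+\beta_n/\alpha_n)\big).$$

(b) *If $w_n=o(\alpha_n\beta_n)$, then $\|w_{n+1}-W_4J_{r_n}w_n\|\le\varepsilon_n\|w_n\|$.*

*Proof* Put $g=\rho Uz-\mu Fz$, $s=Sz-z$ and $\Pi_1=(P_C)_z$. Let $S',T',F',U'$ be the directional derivatives of $S,T,F,U$ at $z$. By Lemmas 2.1(b) and 2.2(b), for large $n$,

$$w_{n+1}=\Pi_1(\alpha_ng+V_n),$$

where

$$h_n=\beta_nS'w_n+(1-\beta_n)J_{r_n}w_n,\qquad t_n=T'(\beta_ns+h_n),$$

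$$V_n=\alpha_n\rho U'w_n+\gamma_nw_n+(1-\gamma_n)t_n-\alpha_n\mu F't_n.$$

We have $\|h_n\|\le\|w_n\|$ and $\|h_n-J_{r_n}w_n\|\le2\beta_n\|w_n\|$. Therefore

$$\|V_n-T'(\beta_ns+J_{r_n}w_n)\|\le\varepsilon_n(\|w_n\|+\beta_n\|s\|).\tag{3.2}$$

This proves the case $j=1$, with $W_1x=\Pi_1(g+T'x)$.

Suppose $w_n=o(\alpha_n)$. Then $V_n=o(\alpha_n)$, and Lemma 2.1(c) gives

$$w_{n+1}=\alpha_n\Pi_1g+\Pi_2V_n,\qquad\Pi_2=(\Pi_1)_g.$$

There are infinitely many $n$ with $\alpha_{n+1}\le\alpha_n$. Dividing by $\alpha_n$ along these indices shows that $\Pi_1g=0$. Now (3.2) proves the case $j=2$, with $W_2x=\Pi_2T'(s+x)$.

Suppose $w_n=o(\beta_n)$. Put $v=T's$, $v'=-\mu F'v$, $T''=(T')_s$ and $F''=(F')_v$. Two applications of Lemma 2.1(c) give

$$V_n=(1-\gamma_n)\beta_nv+\alpha_n\beta_nv'+R_n,$$

where

$$R_n=\alpha_n\rho U'w_n+\gamma_nw_n+(1-\gamma_n)T''h_n-\alpha_n\mu F''T''h_n.\tag{3.3}$$

Here $\|R_n-T''J_{r_n}w_n\|\le\varepsilon_n\|w_n\|$. The preceding argument, applied at the scale $\beta_n$, gives $\Pi_2v=0$ and

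$$w_{n+1}=\Pi_3(\alpha_n\beta_nv'+R_n),\qquad\Pi_3=(\Pi_2)_v.$$

This proves the case $j=3$, with $W_3x=\Pi_3(v'+T''x)$.

Finally, if $w_n=o(\alpha_n\beta_n)$, the same argument gives $\Pi_3v'=0$ and

$$w_{n+1}=\Pi_4R_n,\qquad\Pi_4=(\Pi_3)_{v'}.\tag{3.4}$$

Take $W_4=\Pi_4T''$. $\square$

**Remark 3.1** The mapping $\Pi_1$ is the projection onto the tangent cone of $C$ at $z$. The proof therefore shows that an error $o(\alpha_n)$ requires $g\in N_C(z)$, which means that (1.4) holds for all $x\in C$. This condition fails in the first test of [3] and holds in the second.

**Theorem 3.1** *Let Assumption 2.1 hold and let the control sequences be admissible. If $\|x_n-z\|=o(\alpha_n\beta_n)$, then either $x_n$ converges linearly, or*

$$\|x_n-z\|\ge\exp\Big(-(1+o(1))\sum_{i<n}\big[(\mu k+\rho\tau)\alpha_i+2\gamma_i\big]\Big).\tag{3.5}$$

*Proof* Let $r=\lim r_n>0$ and apply Lemma 3.1 to $\Psi=W_4J_r$. Write $\varphi_n=\varphi(w_n)$ and $\Delta_n=\Delta(w_n)$. By Lemmas 3.2(b) and 2.2(c),

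$$\|w_{n+i}-\Psi^iw_n\|\le o(1)\|w_n\|$$

for each fixed $i$. By Lemma 3.1(a) and (c), for every $\delta>0$ there are $L$ and $n_\delta$ such that

$$\Delta_{n+L}\le\delta\|w_n\|,\qquad\varphi_{n+i}\ge\varphi_n-\delta\|w_n\|,\qquad\|w_{n+i}\|\le(1+\delta)\|w_n\|\tag{3.6}$$

for $n\ge n_\delta$ and $0\le i\le L$. First take $\delta=1/8$.

If $\varphi_n\le\frac12\|w_n\|$ for all $n\ge n_\delta$, then $\|w_{n+L}\|\le2\Delta_{n+L}\le\frac14\|w_n\|$. The convergence is then linear.

Otherwise, $\varphi_n>\frac12\|w_n\|$ for some $n\ge n_\delta$. For this $n$ and $0\le i\le L$, (3.6) gives

$$\varphi_{n+i}>\tfrac38\|w_n\|\ge\tfrac13\|w_{n+i}\|.$$

Also $\Delta_{n+L}<\varphi_{n+L}$, so $\varphi_{n+L}>\frac12\|w_{n+L}\|$. By induction, $\varphi_n>\frac13\|w_n\|$ for all large $n$. In particular, $w_n\ne0$.

Now use (3.6) with an arbitrarily small $\delta$. It gives $\Delta_{n+L}/\varphi_{n+L}\le\delta/(\frac13-\delta)$ for large $n$. Hence $\|w_n\|/\varphi_n\to1$.

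By Lemma 3.1(d), $W_4J_{r_n}$ agrees with $\Psi$ on $M$. Lemmas 3.1(a) and 3.2(b) now yield

$$\varphi_{n+1}\ge\varphi_n-\varepsilon_n\|w_n\|=\big(1-(1+o(1))\varepsilon_n\big)\varphi_n.$$

Multiplying these inequalities gives (3.5), because $\beta_n=o(\alpha_n)$ and $\sum\alpha_n=\infty$. $\square$

**Theorem 3.2** *Let Assumption 2.1 hold, let the control sequences be harmonic, and put $\Lambda=a(\mu k+\rho\tau)+2c$. The order $p$ of every run satisfies $p\ge\min\{1,a(\nu-\rho\tau)\}>0$. If the run does not converge linearly, then*

$$p\le\Lambda<2(a+c)\qquad\text{or}\qquad p\in\{1,2,3\}.$$

*Proof* The bound on $\Lambda$ follows from (2.1). If $p>3$, Theorem 3.1 gives linear convergence or $p\le\Lambda$. It remains to prove the lower bound on $p$ and to treat noninteger orders below $3$.

*Step 1: rescaling.* Let $j\in\{1,2,3\}$ and suppose $w_n=o(n^{1-j})$. Put $\zeta_n=w_n/\lambda_{j,n}$ and $\Theta=W_jJ_1$. Then $\zeta_n=o(n)$. By Lemmas 3.2(a) and 2.2(c),

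$$\zeta_{n+1}=(1+1/n)^j(\Theta\zeta_n+e_n),\qquad\|e_n\|\le\varepsilon_n\|\zeta_n\|+\frac{\|\zeta_n-J_1\zeta_n\|+O(1)}n.\tag{3.7}$$

In particular, $\|\zeta_{n+1}-\Theta\zeta_n\|\to0$. Summing these errors and using nonexpansiveness, we find that every orbit of $\Theta$ is $o(n)$. The vector $e$ in Lemma 2.3 must therefore vanish, so $\Theta$ has a fixed point $\zeta^*$.

*Step 2: the lower bound on $p$.* Step 1 always applies with $j=1$. Since $\zeta^*$ is in the range of $\Pi_1$, the points $\bar x_n=z+\alpha_n\zeta^*$ lie in $C$ for large $n$.

Let $\Phi_n:C\to C$ denote the $n$th step of (1.3). The estimate for $j=1$ in Lemma 3.2 used only that the input points tend to $z$. Applied to $\bar x_n$, it gives $\|\Phi_n\bar x_n-\bar x_{n+1}\|=O(n^{-2})$. Since $I-\mu F$ is $(1-\nu)$-Lipschitzian on $C$, the mapping $\Phi_n$ is $(1-(\nu-\rho\tau)\alpha_n)$-Lipschitzian. Hence

$$\|x_{n+1}-\bar x_{n+1}\|\le\Big(1-\frac{a(\nu-\rho\tau)}n\Big)\|x_n-\bar x_n\|+O(n^{-2}).$$

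It follows that $w_n=O(n^{-q})$ for every $q<\min\{1,a(\nu-\rho\tau)\}$.

*Step 3: noninteger orders.* Suppose that $j-1<p<j$ with $j\in\{1,2,3\}$, and that $p>\Lambda$. Then Step 1 applies. Put

$$\xi_n=\zeta_n-\zeta^*,\qquad\Psi x=\Theta(\zeta^*+x)-\zeta^*,\qquad\varphi_n=\varphi(\xi_n),\qquad\Delta_n=\Delta(\xi_n).$$

The mapping $I-J_1$ is nonexpansive, and it vanishes on $M$ by Lemma 3.1(d). Thus $\|\zeta_n-J_1\zeta_n\|\le\Delta_n+\|\zeta^*\|$. From (3.7) and Lemma 3.1(a),

$$\varphi_{n+1}\ge(1+1/n)^j\Big(\varphi_n-\varepsilon_n(\varphi_n+\Delta_n)-\frac{\Delta_n+O(1)}n\Big).$$

Here $n\varepsilon_n\to\Lambda$. By Lemma 3.1(b), $\Delta_n\le\delta\varphi_n+O(1)$ for each $\delta>0$. Fix $\Lambda'\in(\Lambda,p)$ and take $\delta$ small. There is then $B>0$ such that, for large $n$,

$$\varphi_{n+1}-B\ge\Big(1+\frac{j-\Lambda'}n\Big)(\varphi_n-B).\tag{3.8}$$

Since $p<j$, the sequence $\xi_n$ is unbounded. The bound on $\Delta_n$ shows that $\varphi_n$ is unbounded too. So $\varphi_n>B$ at some index from which (3.8) holds. Iterating (3.8) bounds $\varphi_n$ below by a positive multiple of $n^{j-\Lambda'}$. Then $\|w_n\|$ is bounded below by a positive multiple of $n^{-\Lambda'}$, which contradicts $\Lambda'<p$. $\square$

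The second gap comes from a Liouville-type estimate. The starting point need not be rational.

**Theorem 3.3** *Let Assumption 2.1 hold with rational data, and let the control sequences be harmonic with rational $a,b,c$. If a run converges linearly and does not terminate, then there is $K$ such that $\|x_n-z\|\ge e^{-Kn\log n}$ for all large $n$.*

*Proof* Linear convergence implies $w_n=o(\alpha_n\beta_n)$, so (3.3) and (3.4) hold from some index $n_1\ge2$ on. By Lemmas 2.1(a) and 2.2(a), they can be written as $w_{n+1}=L_nw_n$. Here $L_n$ is the value at $n$ of one of finitely many matrices whose entries are rational functions with rational coefficients.

Hence there are $K_0>0$ and positive integers $q_n\le n^{K_0}$ such that $q_nL_n$ is an integer matrix of norm at most $n^{K_0}$. The product

$$Z_n=(q_{n-1}L_{n-1})\cdots(q_{n_1}L_{n_1})$$

is an integer matrix of norm at most $(n!)^{K_0}$, and $\|w_n\|\ge(n!)^{-K_0}\|Z_nw_{n_1}\|$.

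The kernels of $Z_n$ increase, so they eventually equal a fixed subspace $\mathcal N$. Since the run does not terminate, $w_{n_1}\notin\mathcal N$.

The product of the nonzero eigenvalues of $Z_n^\top Z_n$ is, up to sign, a coefficient of its characteristic polynomial. It is therefore at least $1$. Thus the least nonzero singular value of $Z_n$ is at least $(n!)^{-K_0(d-1)}$, and

$$\|w_n\|\ge(n!)^{-K_0d}\operatorname{dist}(w_{n_1},\mathcal N)$$

for large $n$. $\square$

Taking $a=c=\frac12$ and $b=1$, we obtain the following classification.

**Corollary 3.1** *Under Assumption 2.1 and (1.5), an error $o(n^{-3})$ implies linear convergence. If the data are also rational, every run satisfies exactly one of the following:*

(i) *its order belongs to $(0,2]\cup\{3\}$;*

(ii) *$e^{-Kn\log n}\le\|x_n-z\|\le e^{-n/K}$ for some $K>0$ and all large $n$;*

(iii) *it terminates.*

## 4 Examples

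In this section $F_1=0$, so $T_rx=x$ on $C$. In the first two examples the control sequences are harmonic, $U=I$ and $\rho=0$.

We use the following elementary fact. Suppose $\xi_{n+1}=\theta_n\xi_n+(1+o(1))\lambda_n$, where $\theta_n\to\theta\in[0,1)$, $\lambda_n>0$ and $\lambda_{n+1}/\lambda_n\to1$. Then $\xi_n\sim\lambda_n/(1-\theta)$.

**Example 4.1** Every order in $(0,2(a+c))\cup\{1,2,3\}$ occurs for affine data in dimension at most two. In each case below, $\operatorname{Fix}(T)=\{0\}$.

*Orders $p\in(0,2(a+c))$.* Take $C=\mathbb R^2=\mathbb C$, $S=F=I$ and $Tx=e^{i\vartheta}x$. Choose $\vartheta\in(0,\pi)$ and $\mu$ with $\mu=1-\cos\vartheta=p/(a+c)$. Then

$$x_{n+1}=\big(\gamma_n+(1-\gamma_n-\mu\alpha_n)e^{i\vartheta}\big)x_n.$$

The factor never vanishes and has modulus $1-p/n+O(n^{-2})$. Every nonzero starting point gives $|x_n|\asymp n^{-p}$.

*Order 1.* Take $C=\mathbb R$, $T=0$, $S=I$, $Fx=x-1$ and $\mu=1$. Then $x_{n+1}=\gamma_nx_n+\alpha_n$, so $x_n\sim\alpha_n$.

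*Order 2.* Take $C=\mathbb R$, $Tx=x/2$, $Sx=x+1$, $F=I$ and $\mu=1$. Then $x_{n+1}=\gamma_nx_n+(1-\gamma_n-\alpha_n)(x_n+\beta_n)/2$, so $x_n\sim\beta_n$.

*Order 3.* Take $C=\mathbb R\times[0,\infty)$ and

$$T(\xi,t)=(0,t/2),\qquad S(\xi,t)=(\xi,t+1),\qquad F(\xi,t)=(\xi-t,t+1),$$

with $\eta=\frac12$, $k=2$ and $\mu=\frac15$. For large $n$ we have $t_{n+1}\le\max\{t_n-\mu\alpha_n/2,0\}$, so $t_n=0$ eventually. From then on, $\xi_{n+1}=\gamma_n\xi_n+\mu\alpha_n\beta_n/2$. Hence $\|x_n\|\sim\alpha_n\beta_n/10$.

Together with Theorem 3.2, this determines the set of finite orders for each choice of harmonic control sequences.

**Example 4.2** The gaps between the finite orders disappear if $T$ need not be piecewise affine. Take $C=[0,1]$, $S\equiv1$, $F=I$, $\mu=1$ and $Tx=x^\kappa/\kappa$, where $\kappa>1$. Then $x_n\to0$ by [3], and

$$\beta_n\le y_n\le\beta_n+x_n,\qquad x_{n+1}=\gamma_nx_n+(1+o(1))y_n^\kappa/\kappa.$$

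Thus $x_{n+1}=o(x_n+\beta_n)$, which gives $x_n=o(\beta_n)$. Consequently $x_n\sim\beta_n^\kappa/\kappa$. The order is $2\kappa$, which can be any number above $2$.

The last example shows that the range in Corollary 3.1(ii) cannot be narrowed, and that no algorithm decides which alternative holds.

**Theorem 4.1** *There are a polyhedral cone $C$, affine mappings $S,T,F,U$ and constants $\mu,\rho$, all given by rational numbers, that satisfy Assumption 2.1 with $F_1=0$. The limit $z=0$ is the unique common solution of (1.1) and (1.2), and method (1.3) with the sequences (1.5) has the following properties.*

(a) *Let $h:\mathbb N\to[1,\infty)$ be nondecreasing, with $h(n)=O(\log n)$ and $h(2n)=O(h(n))$. Then some $x_1\in C$ gives $\log(1/\|x_n\|)\asymp nh(n)$.*

(b) *There are rational vectors $\bar x,\bar e$ such that, for each integer $m\ge0$, the point $x_1=\bar x+2^{-m}\bar e$ lies in $C$ and gives one of three outcomes:*

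$$\text{termination},\qquad\|x_n\|\asymp n^{-1/6},\qquad\log(1/\|x_n\|)\asymp n.$$

*No decidable set contains every $m$ with the first outcome and no $m$ with the second. None of the three outcomes is decidable. No computable function of $m$ bounds the termination time of the terminating runs.*

*Proof*

*Step 1: a program.* We use a program with finitely many states and a register $\sigma=(\sigma_0,\sigma_1,\sigma_2)\in\{1\}\times[0,1]^2$. Each nonfinal state $q$ has a rational linear form $f_q$, rational matrices $Q'_q,Q''_q$, and successor states $q',q''$. Its instruction is

$$(q,\sigma)\mapsto\begin{cases}(q',Q'_q\sigma),&f_q(\sigma)\le0,\\(q'',Q''_q\sigma),&f_q(\sigma)\ge1.\end{cases}$$

One of these two cases will always apply in the runs we consider. The program has two disjoint parts.

The first part is the machine of Lemma 2.4, with counters $m_1,m_2$ stored as $\sigma_i=2^{-m_i}$. An increment uses $f_q=0$ and halves $\sigma_i$. A test uses $f_q=2(\sigma_0-\sigma_i)$. It leaves the register unchanged in the first case and doubles $\sigma_i$ in the second.

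The second part has two states, one of which we call *marked*. No other state of the program is marked. Both states use $f_q=3\sigma_1-\sigma_0$. In the first case, the instruction replaces $\sigma_1$ by $3\sigma_1$ and enters the unmarked state. In the second, it replaces $\sigma_1$ by $3\sigma_1-2\sigma_0$ and enters the marked state. If initially

$$\sigma_1=\sum_{i\ge1}2\omega_i3^{-i},\qquad\omega_i\in\{0,1\},\tag{4.1}$$

then the state after $i$ instructions is marked exactly when $\omega_i=1$.

*Step 2: two matrices.* Give each nonfinal state four coordinate blocks $E_q^0,E_q^1,E_q^2,E_q^3$, of dimensions $3,3,4,6$. Give each final state only the block $E_q^0$. Let $\mathbb R^D$ be the direct sum of all blocks, and let $\mathbf 1$ denote a vector of ones. For nonfinal $q$, consider the linear maps

$$\begin{aligned}
E_q^0\to E_q^1&:\quad\sigma\mapsto\sigma,\\
E_q^1\to E_q^2&:\quad\sigma\mapsto(\sigma,f_q(\sigma)),\\
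E_q^2\to E_q^3&:\quad(\sigma,f)\mapsto(\sigma,\sigma-f\mathbf 1),\\
E_q^3\to E_{q'}^0+E_{q''}^0&:\quad(\sigma,\tilde\sigma)\mapsto[Q'_q\tilde\sigma]_{q'}+[Q''_q(\sigma-\tilde\sigma)]_{q''},
\end{aligned}$$

where $[\cdot]_q$ places a vector in $E_q^0$. Let the $D\times D$ matrix $B$ consist of the first map for the marked state. Let $N$ consist of all the other maps. Both matrices vanish on the blocks of final states, and $B$ has nonnegative entries.

Apply the four maps in turn to $[\sigma]_q$, taking coordinatewise positive parts after each. After three steps we have $(\sigma,\sigma)$ if $f_q(\sigma)\le0$, and $(\sigma,0)$ if $f_q(\sigma)\ge1$. The fourth step therefore completes the instruction.

*Step 3: the data.* Write points of $\mathbb R^D\times\mathbb R^D\times\mathbb R$ as $(v,t,\zeta)$, and put

$$C=\{(v,t,\zeta):t\ge0,\ v+t\ge0\}.$$

Let $\ell(v)$ be the first coordinate of $v$ in the block of the rejecting state. For a small rational $\rho\in(0,1)$, put $G=-\frac12I+\rho N$. Write $G=G^+-G^-$ for its decomposition into entrywise positive and negative parts. Define $S=0$, $\mu=\frac13$, and

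$$\begin{aligned}
T(v,t,\zeta)&=\big(Gv,\ G^-(v+t)+G^+t,\ \zeta\big),\\
F(v,t,\zeta)&=(v,\ t+\mathbf 1,\ \zeta),\\
U(v,t,\zeta)&=(Bv,\ Bt,\ \ell(v)).
\end{aligned}$$

All four mappings send $C$ into $C$. For $T$, note that its first two components add up to $G^+(v+t)+G^-t\ge0$. We have $k=\eta=1$ and $\nu=\frac13$.

At $\rho=0$, the mapping $T$ acts on each pair $(v_i,t_i)$ by $\frac12\begin{pmatrix}-1&0\\1&1\end{pmatrix}$, which has norm less than $1$. We can thus fix $\rho$ so small that $T$ is a contraction in $(v,t)$ and

$$\rho\|U\|<\tfrac13,\qquad\rho(\|N\|_{\rm Fr}+\|B\|_{\rm Fr})\le\tfrac12,$$

where $\|\cdot\|_{\rm Fr}$ is the Frobenius norm. Assumption 2.1 now holds, and $\operatorname{Fix}(T)$ is the $\zeta$-axis. The origin solves (1.4) and is the only solution of (1.2).

*Step 4: the method executes the program.* Put

$$\chi_n=(1-\gamma_n-\mu\alpha_n)(1-\beta_n)=\Big(1-\frac2{3n}\Big)\Big(1-\frac1{n^2}\Big).$$

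Then $\chi_1=0$. For $n\ge2$ we have $\frac12\le\chi_n<1$ and $\gamma_n\le\chi_n/2$.

Suppose $x_n=(v_n,0,\zeta_n)$ with $v_n\ge0$ and $\|v_n\|\le1/(12n)$. Before projection, the first two components of the next iterate are

$$\hat v=(\gamma_n-\chi_n/2)v_n+\rho(\chi_nN+\alpha_nB)v_n,\qquad\hat t=\chi_nG^-v_n-\frac1{6n}\mathbf 1.$$

Since $\|\hat v\|\le\|v_n\|$ and $\|G^-\|\le1$, we have $\hat t_i\le-|\hat v_i|$ for each $i$. The projection acts separately on these pairs, onto the planar cone generated by $(1,0)$ and $(-1,1)$. It sends such a pair to $(\max\{\hat v_i,0\},0)$. Therefore

$$x_{n+1}=\big(\hat v_+,\ 0,\ (\gamma_n+\chi_n)\zeta_n+\rho\alpha_n\ell(v_n)\big).\tag{4.2}$$

Start from $x_1=(\frac1{24}[\sigma]_q,0,0)$, with $q$ unmarked and nonfinal. Then $\|v_1\|\le1/12$ and $x_2=x_1/2$.

For $n\ge2$, suppose also that $v_n$ is supported in one block. The first term of $\hat v$ is nonpositive, and the second vanishes on that block. Hence

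$$v_{n+1}=\rho\big[(\chi_nN+\alpha_nB)v_n\big]_+,\qquad\|v_{n+1}\|\le\tfrac12\|v_n\|.$$

This preserves the bound $\|v_n\|\le1/(12n)$. By Step 2 and positive homogeneity, it also preserves support in one block.

By induction, every four iterations execute one instruction. If $(q_i,\sigma^{(i)})$ is the configuration after $i$ instructions, then $v_{4i+2}=\pi_{4i+2}[\sigma^{(i)}]_{q_i}$, where $\pi_2=1/48$ and

$$\frac{\pi_{n+1}}{\pi_n}=\begin{cases}\rho/(2n),&n=4i+2\text{ and }q_i\text{ is marked},\\\rho\chi_n\in[\rho/2,\rho],&\text{otherwise}.\end{cases}\tag{4.3}$$

Until a final state is reached, $\zeta_n=0$ and $\|x_n\|/\pi_n$ lies between $1$ and a constant.

*Step 5: proof of (a).* Start the second part of the program in its unmarked state, with $\sigma_1$ given by (4.1) and $\sigma_2=0$. By (4.3),

$$\log(1/\|x_n\|)\asymp n+\sum_{4i+2<n}\omega_i\log(4i+2).$$

In each range $2^j\le i<2^{j+1}$, set exactly

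$$\min\big\{2^j,\lceil2^jh(2^j)/(j+1)\rceil\big\}$$

of the digits $\omega_i$ equal to $1$. Since $1\le h(2^j)=O(j+1)$, this range contributes an amount comparable to $2^jh(2^j)$. The monotonicity and doubling assumptions on $h$ show that the total is comparable to $nh(n)$.

*Step 6: proof of (b).* Start the first part of the program with $\sigma=(1,2^{-m},1)$. The starting points then have the required form.

If the machine accepts after $i$ instructions, then $x_n=0$ exactly for $n\ge4i+3$.

If it rejects after $i$ instructions, then $v_n=0$ for $n\ge4i+3$, while $\zeta_{4i+3}>0$ by (4.2). From then on, $\zeta_n$ is multiplied at each step by

$$\gamma_n+\chi_n=1-\frac1{6n}+O(n^{-2})>0.$$

Hence $\|x_n\|\asymp n^{-1/6}$.

If the machine never halts, (4.3) gives $\log(1/\|x_n\|)\asymp n$.

Lemma 2.4 now shows that the first two outcomes cannot be separated by a decidable set. In particular, neither is decidable. A decision procedure for the third outcome, or a computable bound on the termination time, would let us decide acceptance by running the machine. Both are therefore impossible. $\square$

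## 5 Conclusions

We have determined the possible finite orders of convergence of the method of [3] on finite-dimensional polyhedral problems with harmonic control sequences. They form the set $(0,2(a+c))\cup\{1,2,3\}$, and every run of infinite order converges linearly. For rational data and rational $a,b,c$, no rate lies between $e^{-O(n\log n)}$ and finite termination.

With the sequences (1.5), one affine problem attains both ends of the range between the two gaps. It also shows that the finite termination observed in [3] has no decidable necessary and sufficient condition and no computable iteration bound. We have not tried to minimize the dimension of this problem, and we leave open the smallest dimension in which termination is undecidable.

## References

1. Yao, Y, Cho, YJ, Liou, YC: Iterative algorithms for hierarchical fixed points problems and variational inequalities. Math. Comput. Model. **52**, 1697-1705 (2010)
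2. Ceng, LC, Ansari, QH, Yao, JC: Some iterative methods for finding fixed points and for solving constrained convex minimization problems. Nonlinear Anal. **74**, 5286-5302 (2011)
3. Bnouhachem, A, Al-Homidan, S, Ansari, QH: An iterative method for common solutions of equilibrium problems and hierarchical fixed point problems. Fixed Point Theory Appl. **2014**, 194 (2014)
4. Lieder, F: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405-418 (2021)
5. Barros, P, Guigues, V, Behling, R, Santos, L-R: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
6. Dvurechensky, P, Marschner, M, Shtern, S, Staudigl, M: Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791 (2025)
7. Butzer, PL, Westphal, U: The mean ergodic theorem and saturation. Indiana Univ. Math. J. **20**, 1163-1174 (1971)
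8. Pituk, M: More on Poincaré's and Perron's theorems for difference equations. J. Difference Equ. Appl. **8**, 201-216 (2002)
9. Marcotte, P, Zhu, D: Weak sharp solutions of variational inequalities. SIAM J. Optim. **9**, 179-189 (1998)
10. Al-Homidan, S, Ansari, QH, Nguyen, LV: Finite convergence analysis and weak sharp solutions for variational inequalities. Optim. Lett. **11**, 1647-1662 (2017)
11. Neumann, E: Computational problems in metric fixed point theory and their Weihrauch degrees. arXiv:1506.05127 (2015)
12. Dafermos, CM, Slemrod, M: Asymptotic behavior of nonlinear contraction semigroups. J. Funct. Anal. **13**, 97-106 (1973)
13. Nesterov, Y: Lexicographic differentiation of nonsmooth functions. Math. Program. **104**, 669-700 (2005)
14. Koiran, P, Cosnard, M, Garzon, M: Computability with low-dimensional dynamical systems. Theor. Comput. Sci. **132**, 113-128 (1994)
15. Siegelmann, HT, Sontag, ED: On the computational power of neural nets. J. Comput. Syst. Sci. **50**, 132-150 (1995)
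16. Blondel, VD, Bournez, O, Koiran, P, Tsitsiklis, JN: The stability of saturated linear dynamical systems is undecidable. J. Comput. Syst. Sci. **62**, 442-462 (2001)
17. Scholtes, S: Introduction to Piecewise Differentiable Equations. Springer, New York (2012)
18. Kohlberg, E: Invariant half-lines of nonexpansive piecewise-linear transformations. Math. Oper. Res. **5**, 366-372 (1980)
19. Minsky, ML: Computation: Finite and Infinite Machines. Prentice-Hall, Englewood Cliffs (1967)
20. Rogers, H: Theory of Recursive Functions and Effective Computability. McGraw-Hill, New York (1967)
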